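\documentclass{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\Tper}{T_{\mathrm{per}}}
\newcommand{\Tap}{T_{\mathrm{ap}}}

\begin{document}

\title{Zero dynamics of aperiodic-sampling linear systems with real poles and no finite zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stability of the inverse of the aperiodic input-output model
is studied for plants of order $n\geq3$ with real poles, no finite
zeros and a zeroth-order hold. Along every sampling sequence, the
zero dynamics is shown to grow at least as fast as the product of
the moduli of the dominant zeros of the corresponding periodic
models. Among the repeated patterns with given numbers of two
periods, the evenly interleaved one gives the fastest growth. When
the plant is also stable, the mean sampling periods that allow a
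stable inverse are determined exactly. For $1/(s+1)^3$ the
threshold is $\log(2+\sqrt3)\approx1.317$, against $1.840$ under
periodic sampling. The first inequality can fail for complex
poles, but an approximate form holds, under fast sampling, for
every plant of relative degree at least three.
\end{abstract}

\section{Introduction}
Several methods of digital control invert the input part of a
difference equation, and they require this inverse to be stable.
Sampling can destroy that property. {\AA}str\"om, Hagander and
Sternby \cite{AHS} showed that fast periodic sampling gives an
unstable zero to every plant of relative degree at least three.
Their example $1/(s+1)^3$ has one for all periods below about
$1.8399$.

F\'uster-Sabater and Guill\'en \cite{FG} constructed a difference
equation for aperiodic sampling in which the sampling periods are
design variables. They selected the periods by looking at the
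output coefficients, and for real poles this leaves the choice
entirely free. Here we ask what that freedom can do for the input
coefficients. In particular, one would like to know
\begin{description}
\item (\textit{a}) whether periods that each give an unstable zero
    can be combined so as to give a stable inverse;
\item (\textit{b}) how the order of the periods affects the
    result;
\item (\textit{c}) how fast one can sample, on average, and still
    have a stable inverse.
\end{description}

These questions concern products of non-commuting matrices, whose
growth is not in general controlled by the eigenvalues of the
factors. For plants with real poles and no finite zeros we prove
that the spectral radius of the product is never less than the
product of the spectral radii. The answer to (\textit{a}) is
therefore negative for these plants. We answer (\textit{b}) by
finding the worst order of two periods, and (\textit{c}), for
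stable plants of this class, by an exact formula.

For a given periodically varying system, stability of the inverse
can be tested on a time-invariant reformulation (see
\cite{Okajima}). Such a test treats one sampling pattern at a
time. The closest work that we know belongs to spline theory,
since an output with zero samples is a spline vanishing at its
knots. Periodic sampling corresponds to Micchelli's cardinal
$L$-splines \cite{Micchelli}, where the zeros are known to be
negative and simple. The plant $1/s^n$ corresponds to polynomial
splines, whose growth on arbitrary knots was studied by de Boor
\cite{deBoor} and, through total positivity, by Friedland and
Micchelli \cite{FM}. For that plant the matrix entries are
monomials in the period, and our lower bound, apart from its case
of equality, follows from Kingman's convexity theorem
\cite{Kingman}. We regard this case as essentially known. For
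general real poles the entries are not monomials, and a different
argument is used.

The assumptions and three classical statements are collected in
\S 2. Section 3 compares the aperiodic zero dynamics with the
periodic zeros. The choice of the sampling sequence is treated in
\S 4, which includes a third-order example. Plants with complex
poles or finite zeros are examined in \S 5, and \S 6 gives the
conclusions.

\section{Basic assumptions}
Except in \S 5, we suppose that
\begin{description}
\item (i) the transfer function is, after normalizing the gain,
\begin{equation}\label{plant}
G(s)=\frac{1}{(s-\mu_1)\cdots(s-\mu_n)},\qquad
\mu_j\in\mathbb{R},\quad n\geq3,
\end{equation}
where repeated poles are allowed;
\item (ii) the output is sampled at instants $t_0<t_1<\cdots$, and
    the input is held at the value $u_k$ on $[t_k,t_{k+1})$.
\end{description}
We write $T_k=t_k-t_{k-1}$ and $y_k=y(t_k)$. A finite list
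$\bT=(T_1,\ldots,T_m)$ of periods is called a \emph{pattern}.

The minor of a matrix $M$ with rows $I$ and columns $J$, both in
increasing order, is denoted by $M[I;J]$. The minors of order $r$
form the compound matrix $M^{(r)}$. We recall that
$(MN)^{(r)}=M^{(r)}N^{(r)}$, and that the eigenvalues of $M^{(r)}$
are the products of $r$ eigenvalues of $M$. The symbols $\vee$ and
$\wedge$ stand for the componentwise maximum and minimum, and
$\|M\|$ is the largest absolute row sum.

The following statements will be used.
\begin{description}
\item (\textit{a}) \emph{Perron--Frobenius} \cite{Gantmacher}. Let
    $M$ be non-negative and irreducible, with positive diagonal.
    Its spectral radius $\rho$ is a simple eigenvalue, larger in
    modulus than all the others. For every $i$ we have
    $M_{ii}\leq\rho=\lim_L ((M^L)_{ii})^{1/L}$. Moreover, $\rho$
    increases strictly with the entries of $M$.
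\item (\textit{b}) \emph{The four functions theorem} of Ahlswede
    and Daykin, in the form of Karlin and Rinott \cite{KR}. If
    $p_1,\ldots,p_4$ are non-negative integrable functions on
    $\mathbb{R}^N$ with
    $p_1(\tau)p_2(\tau')\leq p_3(\tau\vee\tau')p_4(\tau\wedge\tau')$
    for all $\tau,\tau'$, then
    $\int p_1\int p_2\leq\int p_3\int p_4$.
\item (\textit{c}) \emph{Pr\'ekopa's theorem} \cite{Prekopa}. If
    $p(t,\tau)$ is log-concave in $(t,\tau)$, then
    $\int p(t,\tau)\,d\tau$ is log-concave in $t$.
\end{description}

\section{Comparison technique}
\subsection{Zero dynamics of the input-output model}
We realize (\ref{plant}) as the cascade
\[
\dot x_j=\mu_jx_j+x_{j-1}\quad(j=1,\ldots,n),\qquad x_0=u,\quad y=x_n,
\]
and put $\mu_0=0$. Between sampling instants, the vector
$(x_0,\ldots,x_n)$ obeys $\dot x=Ax$, where $A$ has diagonal
$\mu_0,\ldots,\mu_n$ and ones just below it. Let
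\[
E(T)=\exp(AT),\qquad h(T)=E_{n0}(T),
\]
with indices running from $0$ to $n$. The function $h$ is the step
response of the plant, and it is positive for $T>0$.

Let $w_k$ be the vector $(x_1,\ldots,x_{n-1})$ at time $t_k$. If
$y_{k-1}=0$, exactly one input gives $y_k=0$, namely
\[
u_{k-1}=-\frac1{h(T_k)}\sum_{j=1}^{n-1}E_{nj}(T_k)\,x_j(t_{k-1}).
\]
With this input we obtain the \emph{zero dynamics}
\begin{equation}\label{zd}
w_k=-W(T_k)\,w_{k-1},\qquad
W_{ij}=\frac{E_{i0}E_{nj}}{h}-E_{ij}\quad(1\leq i,j\leq n-1).
\end{equation}
We say that a sampling sequence gives a \emph{stable inverse} if
there are $C$ and $0<\gamma<1$ such that
$\|W(T_{k+m})\cdots W(T_{k+1})\|\leq C\gamma^m$ for all $k$ and $m$.

Let us relate this to the model of \cite{FG}, which in our case
reads
\begin{equation}\label{model}
y_k=\sum_{i=1}^nf_i^k\,y_{k-i}+\sum_{j=1}^ng_j^k\,u_{k-j}
\quad(k\geq n),\qquad g_1^k=h(T_k).
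\end{equation}
Since the poles are real, a non-zero free response has at most
$n-1$ real zeros. Hence (\ref{model}) exists for every sampling
sequence. For the same reason, along (\ref{zd}) the linear map
$w_k\mapsto(u_k,\ldots,u_{k+n-2})$ is invertible: if these inputs
vanish, then $y$ is a free response with $n$ zeros, and $w_k=0$.
As $g_1^k\neq0$, the inputs generated by (\ref{zd}) are exactly
the solutions of $\sum_jg_j^ku_{k-j}=0$. Thus (\ref{zd}) is the
input part of (\ref{model}) in state form.

For a constant period $T$, we compute the $(n,0)$ entry of
$z(zI-E)^{-1}$ by Cramer's rule, and eliminate in the cofactor
with the pivot $-h$. This gives
\begin{equation}\label{pulse}
\sum_{k\geq0}h(kT)z^{-k}
=\frac{z\,h(T)\det(zI+W(T))}{\prod_{j=0}^n(z-e^{\mu_jT})}.
\end{equation}
The pulse transfer function is (\ref{pulse}) multiplied by
$1-z^{-1}$, so its numerator vanishes at the eigenvalues of
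$-W(T)$.

Finally, if the dependence on $\mu=(\mu_0,\ldots,\mu_n)$ is
displayed, a change of time scale gives
\begin{equation}\label{scale}
W_{ij}(T;\mu)=T^{\,i-j}\,W_{ij}(1;T\mu).
\end{equation}
We write $W_0(T)=W(T;0)$ for the matrix of the plant $1/s^n$. Its
spectral radius $\xi_n$ is independent of $T$, and is the largest
modulus of a root of the Euler--Frobenius polynomial of degree
$n-1$ \cite{AHS,Weller}. For instance, $\xi_3=2+\sqrt3$ and
$\xi_4=5+2\sqrt6$.

\subsection{Integral form of the minors}
We use the description of minors by non-colliding paths, due to
Karlin and McGregor \cite{KM}. Differentiating a minor of $E$ row
by row, we get
\begin{equation}\label{ode}
\frac{d}{dT}E[I;J]=\Big(\sum_{i\in I}\mu_i\Big)E[I;J]+\sum_{I'}E[I';J].
\end{equation}
Here $I'$ runs over the sets obtained from $I$ by replacing one
element $i\geq1$ by $i-1\notin I$. The initial value is $1$ if
$I=J$, and $0$ otherwise.

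Think of $0,\ldots,n$ as levels, and place a particle on each
level of $J$ at time $0$. The particles jump upwards, one level at
a time, and no two may occupy the same level. Repeated variation
of constants in the triangular system (\ref{ode}) gives
\begin{equation}\label{paths}
E(T)[I;J]=\int\exp\Big(\sum_{i=0}^n\mu_i\sigma_i\Big)\,d\tau .
\end{equation}
The integral is over the jump times $\tau$ of all such motions
that occupy $I$ at time $T$, and $\sigma_i$ is the total time
during which level $i$ is occupied. Indeed, each term of the
iteration is the part of this integral in which the jumps occur in
one prescribed order. If $I=J$, there are no jumps and the
integral means the value of the integrand.

It follows that, for $I=\{i_1<i_2<\cdots\}$ and
$J=\{j_1<j_2<\cdots\}$, the minor $E(T)[I;J]$ is positive if
$i_s\geq j_s$ for all $s$, and is zero otherwise.

Now let $I,J\subset\{1,\ldots,n-1\}$ have $r$ elements. Then
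\begin{equation}\label{sylv}
h\;W[I;J]=E[\,I\cup\{n\};\{0\}\cup J\,].
\end{equation}
To see this, move the last row of the right-hand determinant to
the top and eliminate with the pivot $h$. The result is
$(-1)^rh\,(-W)[I;J]$.

Consequently all minors of $W(T)$ are non-negative, and
$W[I;J]>0$ exactly when $i_{s+1}\geq j_s$ for $1\leq s<r$. This
condition holds if $r=1$, if $I=J$, or if $J$ is obtained from $I$
by moving one element one step up or down. Therefore $W(T)$ has
positive entries, and every product of matrices $W(T_k)^{(r)}$ is
irreducible with positive diagonal.

Applying \S 2(\textit{a}) for $r=1,\ldots,n-1$, we find that
\[
\Phi(\bT)=W(T_m)\cdots W(T_1)
\]
has eigenvalues $\nu_1>\cdots>\nu_{n-1}>0$. We put
\[
P_r(\bT)=\nu_1\cdots\nu_r .
\]
This is the spectral radius of $\Phi(\bT)^{(r)}$. It is invariant
under cyclic shifts of $\bT$ and, being a simple eigenvalue, it is
analytic on $(0,\infty)^m$. For a single period, $P_r(T)$ is the
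product of the $r$ largest moduli of the zeros of the periodic
model. We also note that the last diagonal entry of $W_0$ is
$n-1$, so that $\xi_n\geq n-1\geq2$.

\subsection{Dependence on the sampling instants}
Fix $1\leq r\leq n-1$ and $I=\{1,\ldots,r\}$. For $m\geq r$ and
$t=(t_0,\ldots,t_m)$, define
\[
Z(t)=h(T_1)\cdots h(T_m)\;\Phi(\bT)[I;I]>0 .
\]
By the product rule for compounds and (\ref{sylv}),
\begin{equation}\label{CB}
Z(t)=\sum_{I_1,\ldots,I_{m-1}}\ \prod_{k=1}^m
E(T_k)[\,I_k\cup\{n\};\{0\}\cup I_{k-1}\,],
\end{equation}
where $I_0=I_m=I$ and the other $I_k$ run over the $r$-subsets of
$\{1,\ldots,n-1\}$.

We insert (\ref{paths}) in (\ref{CB}) and join the motions on
consecutive intervals. At the beginning of each interval a
particle enters at level $0$, and at the end the highest particle
leaves from level $n$. Number the particles $a=-r,\ldots,m-1$ in
order of passage. Then
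\begin{description}
\item (i) particle $a$ starts on level $-a$ at time $t_0$ if
    $a<0$, and on level $0$ at time $t_a$ if $a\geq0$;
\item (ii) it finishes on level $n$ at time $t_{a+r+1}$ if
    $a+r+1\leq m$, and on level $m-a$ at time $t_m$ otherwise.
\end{description}
The levels visited by each particle are thus independent of
$I_1,\ldots,I_{m-1}$. All the jump times, labelled by particle and
level, form one vector $\tau$ of fixed dimension.

The stay of a particle on a level is an interval $[\alpha,\beta]$
whose ends are specified components of $(t,\tau)$. Up to a null
set of $\tau$, the motions counted in (\ref{CB}) are those for
which
\begin{equation}\label{order}
\begin{array}{ll}
\alpha\leq\beta&\text{for every stay }[\alpha,\beta],\\[2pt]
\beta\leq\alpha'&\text{whenever particles }a<a'\text{ have stays }
[\alpha,\beta],\,[\alpha',\beta']\\
&\text{on the same level.}
\end{array}
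\end{equation}
These conditions are necessary because particles cannot overtake
one another. Conversely, they exclude collisions. They also ensure
that, just before $t_k$, particle $k-r-1$ is on level $n$ and
particle $k-1$ has left level $0$. The remaining $r$ particles
then occupy a subset $I_k$ of $\{1,\ldots,n-1\}$, and the motion
is counted in exactly one term of (\ref{CB}).

Let $\Omega$ be the set of $(t,\tau)$ satisfying (\ref{order}) and
$t_0<\cdots<t_m$. We have shown that
\[
Z(t)=\int\mathbf{1}_\Omega(t,\tau)\,e^{\Lambda(t,\tau)}\,d\tau ,
\]
where $\Lambda$ is the linear function obtained by adding
$\mu_i(\beta-\alpha)$ over all stays, $i$ being the level of the
stay.

Each inequality defining $\Omega$ compares two coordinates. Hence
$\Omega$ is convex and is closed under $\vee$ and $\wedge$. By
\S 2(\textit{c}), $\log Z$ is concave. A linear function satisfies
$\Lambda(v)+\Lambda(v')=\Lambda(v\vee v')+\Lambda(v\wedge v')$, so
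\S 2(\textit{b}) applies to the integrands at $t$, $t'$,
$t\vee t'$ and $t\wedge t'$. It gives
\begin{equation}\label{super}
Z(t)\,Z(t')\leq Z(t\vee t')\,Z(t\wedge t').
\end{equation}
In particular, $\partial^2\log Z/\partial t_a\partial t_b\geq0$
for $a\neq b$.

We now pass from instants to periods, and this reverses the sign.
The function $Z$ depends only on $\bT$, and a period can be
lengthened either by advancing all the earlier instants or by
delaying all the later ones. Therefore, for $k<l$,
\begin{equation}\label{mixed}
\frac{\partial^2\log Z}{\partial T_k\,\partial T_l}
=-\sum_{a<k}\ \sum_{b\geq l}
\frac{\partial^2\log Z}{\partial t_a\,\partial t_b}\leq0 .
\end{equation}
On integration, (\ref{mixed}) shows that $\log Z$ is
\emph{submodular} in the periods. This means that the sum of its
values at $\bT\vee\bT'$ and $\bT\wedge\bT'$ is at most the sum of
its values at $\bT$ and $\bT'$.

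For a pattern $\bT$ of any length $m$, let $Z_L(\bT)$ be the value
of $Z$ for $L$ repetitions of $\bT$. By \S 2(\textit{a}),
\begin{equation}\label{F}
F(\bT):=\lim_{L\to\infty}\frac1L\log Z_L(\bT)
=\log P_r(\bT)+\sum_{k=1}^m\log h(T_k).
\end{equation}
Repetition is a linear map that commutes with $\vee$ and $\wedge$.
Hence $F$ is concave and submodular on $(0,\infty)^m$. It is also
invariant under cyclic shifts.

\subsection{Comparison with the periodic case}
Let $\bar T=(T_1+\cdots+T_m)/m$. The average of the $m$ cyclic
shifts of $\bT$ is the constant pattern $(\bar T,\ldots,\bar T)$,
so concavity gives
\begin{equation}\label{upper}
F(\bT)\leq m\log\big(P_r(\bar T)\,h(\bar T)\big).
\end{equation}

For the opposite direction we use a rearrangement in the manner of
Lorentz \cite{Lorentz}. Put
\[
V_m(\bT)=\log P_r(\bT)-\sum_{k=1}^m\log P_r(T_k).
\]
This differs from $F$ by a sum of functions of one variable, so it
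is submodular. It is invariant under cyclic shifts and vanishes on
constant patterns.

Write the $m$ cyclic shifts of $\bT$ as the rows of a square
array. Replacing two rows by their minimum and maximum does not
increase the sum of $V_m$ over the rows. A finite succession of
these operations, that of bubble sort, puts every column in
increasing order. Each column is a permutation of $\bT$, so the
final rows are constant. Hence $mV_m(\bT)\geq0$, that is,
\begin{equation}\label{lower}
V_m(\bT)\geq0 .
\end{equation}

\subsection{The case of equality}
Let $r\leq n-2$, and let $\mathcal{E}$ be the set of zeros of
$V_m$. It contains the constant patterns and is closed under
cyclic shifts. By submodularity and (\ref{lower}), it is also
closed under $\vee$ and $\wedge$.

Suppose that $\mathcal{E}$ contains a non-constant pattern, and
let $a<b$ be its two smallest values. Taking the minimum with the
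constant $b$, we get a pattern in $\mathcal{E}$ equal to $b$ on a
non-empty proper subset $B$ of $\mathbb{Z}/m\mathbb{Z}$, and to
$a$ elsewhere. The set
\[
H=\bigcap_{j\in B}(B-j)=\{i:\ i+B=B\}
\]
is a proper subgroup, of index $q\geq2$ say. By taking minima of
shifts, we see that $\mathcal{E}$ contains the pattern equal to
$b$ on any one coset of $H$ and to $a$ elsewhere. Next we take
minima with constants, and then the maximum over the cosets. This
shows that $\mathcal{E}$ contains every $q$-periodic pattern with
values in $[a,b]$.

On such patterns $V_m=(m/q)V_q$. Thus $V_q$ vanishes on $[a,b]^q$
and, being analytic, on all of $(0,\infty)^q$.

Consider, however, the pattern $(\varepsilon,1,\ldots,1)$ of
length $q$, with $\varepsilon\to0$. Let $I=\{1,\ldots,r\}$ and
$J=\{1,\ldots,r-1,r+1\}$. By (\ref{scale}), $P_r(\varepsilon)$ has
a finite positive limit, and
$\varepsilon\,W(\varepsilon)[I;J]\to W_0(1)[I;J]>0$. Bounding the
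spectral radius of the compound by its $(J,J)$ entry, we obtain
\[
P_r(\varepsilon,1,\ldots,1)\geq
W(1)^{q-1}[J;I]\cdot W(\varepsilon)[I;J]\longrightarrow\infty .
\]
So $V_q$ is unbounded, which is a contradiction. Hence
$\mathcal{E}$ consists of the constant patterns only.

\subsection{Main results}
Inequalities (\ref{upper}) and (\ref{lower}), together with
\S 3.5, prove the following.

\begin{theorem}
For the plant (\ref{plant}), every pattern $\bT$ and
$1\leq r\leq n-1$,
\begin{equation}\label{main}
\prod_{k=1}^mP_r(T_k)\ \leq\ P_r(\bT)\ \leq\
P_r(\bar T)^m\prod_{k=1}^m\frac{h(\bar T)}{h(T_k)} .
\end{equation}
For $r\leq n-2$, the first inequality is strict unless
$T_1=\cdots=T_m$.
\end{theorem}

For $r=n-1$ the first inequality is an identity between
determinants. The case $r=1$ shows that, along any sampling
sequence,
\begin{equation}\label{norm}
\|W(T_m)\cdots W(T_1)\|\ \geq\ \prod_{k=1}^mP_1(T_k).
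\end{equation}
The matrices are positive, so this norm is attained for every $m$
by the single initial state $w_0=(1,\ldots,1)$. No bound on the
periods or on their ratios is needed. In particular, if none of
the periods used gives a stable inverse by itself, then no
sequence formed from them does.

\section{Choice of the sampling sequence}
\subsection{The worst order of two periods}
Take two periods $a<b$, and consider the patterns of length $m$ in
which $b$ occurs $p$ times and $a$ occurs $m-p$ times. They are
described by the sequences $c:\mathbb{Z}\to\mathbb{Z}$ with
\[
c_k-c_{k-1}\in\{0,1\},\qquad c_{k+m}=c_k+p,
\]
through $t_k=ka+(b-a)c_k$. This set of sequences is closed under
$\vee$ and $\wedge$, under shifts of the index, and under the
addition of an integer.

Write $F(c)$ for the value of (\ref{F}) on the corresponding
pattern. It takes finitely many values, and is unchanged by the
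last two operations. Since $b>a$, the inequality (\ref{super})
gives in the limit
\[
F(c)+F(c')\leq F(c\vee c')+F(c\wedge c').
\]
Hence, if $c$ and $c'$ maximize $F$, so does $c\vee c'$.

Let $c$ be a maximizer, and let $\theta=\max_j(c_j-jp/m)$ be
attained at $j_0$. Put
\[
c^*_k=\max_{j\in\mathbb{Z}}\big(c_{k+j}-\lceil jp/m\rceil\big)
=\max_{j\in\mathbb{Z}}\lfloor c_{k+j}-jp/m\rfloor
=\lfloor\theta+kp/m\rfloor .
\]
Only $j$ modulo $m$ matters, so $c^*$ is the maximum of $m$
maximizers and is itself a maximizer. Moreover,
$c^*_{j_0+k}=c_{j_0}+\lfloor kp/m\rfloor$. The sum
$\sum\log h(T_k)$ is the same for all the patterns considered, and
we reach the following result.

\begin{theorem}
For the plant (\ref{plant}), among the patterns with $m-p$ periods
$a$ and $p$ periods $b>a$, all the quantities $P_r$ are maximized
by the evenly interleaved pattern
\[
T_k=a+(b-a)\big(\lfloor kp/m\rfloor-\lfloor(k-1)p/m\rfloor\big)
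\qquad(k=1,\ldots,m).
\]
\end{theorem}

Thus, among these patterns, the closest imitation of periodic
sampling is the least favourable for inversion.

The argument with maxima of translates is borrowed from
Aubry--Mather theory. The same sequences are extremal in Hajek's
queueing theorem \cite{Hajek}, and for certain pairs of $2\times2$
matrices (see Jenkinson and Pollicott \cite{JP}). Inequality
(\ref{super}) is what makes the argument available here in every
dimension.

\subsection{Influence of the sampling period on the dominant zero}
For the rest of \S 4 the plant is stable. We write
$\mu_j=-\lambda_j<0$ for $j\geq1$, and denote the extreme values
of $\lambda_j$ by $\lambda_{\min}$ and $\lambda_{\max}$. Let
\[
\ell(T)=\log P_1(T).
\]
The properties of $\ell$ that we need belong to the periodic
theory (compare \cite{Micchelli}). We include their proof.

For the moment, let all of $\mu_0,\ldots,\mu_n$ be arbitrary real
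numbers. Formulae (\ref{pulse})--(\ref{sylv}) remain valid. Let
$R(\mu)$ be the spectral radius of $W(1;\mu)$. The Laplace
transform of $h$ is $1/\prod_{j=0}^n(s-\mu_j)$, so (\ref{pulse})
shows that $R$ is symmetric in its $n+1$ arguments. Adding $c$ to
all of them multiplies $E$, $W$ and $R$ by $e^c$.

In the entry $W_{ij}(1;\mu)$, only the quotient $E_{nj}/E_{n0}$
depends on $\mu_n$. It equals
\[
\frac{\int_0^1q(s)\,e^{-\mu_ns}E_{n-1,0}(s)\,ds}
     {\int_0^1e^{-\mu_ns}E_{n-1,0}(s)\,ds},
\qquad q=\frac{E_{n-1,j}}{E_{n-1,0}} .
\]
By \S 3.2,
\[
\dot q=-\frac{E[\{n-2,n-1\};\{0,j\}]}{E_{n-1,0}^2}<0 .
\]
The derivative of the quotient with respect to $\mu_n$ is minus
the covariance of $q(s)$ and $s$ under the displayed weight, and
so it is positive. Therefore $R$ increases strictly with $\mu_n$
and, by symmetry, with each argument.

By (\ref{scale}), $P_1(T)=R(0,-\lambda_1T,\ldots,-\lambda_nT)$.
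Hence $\ell$ is continuous and strictly decreasing, with
\begin{equation}\label{ell1}
\ell(0+)=\log\xi_n>0,\qquad
\ell(T)>\log\xi_n-\lambda_{\max}T .
\end{equation}
The last inequality is obtained by lowering all the arguments of
$R$ to $-\lambda_{\max}T$.

As $T\to\infty$, the step responses $E_{i0}$ remain bounded and
$h$ has a positive limit. For $j\geq1$, (\ref{paths}) gives
$E_{nj}\leq T^{n-j}e^{-\lambda_{\min}T}$. Since
$0<W_{ij}\leq E_{i0}E_{nj}/h$, we get
\begin{equation}\label{ell2}
\ell(T)\leq-\lambda_{\min}T+O(\log T).
\end{equation}
Thus $\ell$ has a unique zero $\Tper$. Periodic sampling gives a
stable inverse exactly when $T>\Tper$.

\subsection{The threshold for the mean sampling period}
A sampling sequence has \emph{mean period} $T\in(0,\infty)$ if
$(t_m-t_0)/m\to T$. Its \emph{growth exponent} is
\[
\chi=\liminf_{m\to\infty}\frac1m\log\|W(T_m)\cdots W(T_1)\| .
\]
A stable inverse requires $\chi<0$. For a repeated pattern of
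length $m$ we have $\chi=m^{-1}\log P_1(\bT)$, and then $\chi<0$
is also sufficient.

Let $\check\ell$ be the greatest convex minorant of $\ell$ on
$(0,\infty)$. Explicitly,
\begin{equation}\label{env}
\check\ell(T)=\inf\big\{\theta\ell(a)+(1-\theta)\ell(b):\
\theta a+(1-\theta)b=T\big\},
\end{equation}
where $a,b>0$ and $0\leq\theta\leq1$. It satisfies
\begin{equation}\label{lines}
\log\xi_n-\lambda_{\max}T\ \leq\ \check\ell(T)\ \leq\
\log\xi_n-\lambda_{\min}T .
\end{equation}
The first bound follows from (\ref{ell1}). For the second, let
$a\to0$ in (\ref{env}), which gives
$\check\ell(T)\leq(1-T/b)\log\xi_n+T\ell(b)/b$ for $b>T$. Then let
$b\to\infty$ and use (\ref{ell2}).

The function $\check\ell$ is finite and convex, and it tends to
$-\infty$. So it is continuous and strictly decreasing, and by
(\ref{lines}) it has a unique zero $\Tap$.

For any sequence, (\ref{norm}) and convexity give
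\[
\frac1m\log\|W(T_m)\cdots W(T_1)\|\geq\frac1m\sum_{k=1}^m\ell(T_k)
\geq\check\ell\Big(\frac{t_m-t_0}{m}\Big).
\]
If the mean period is $T$, it follows that $\chi\geq\check\ell(T)$.

Conversely, take $a$, $b$ and $\theta$ as in (\ref{env}). By
continuity we may suppose that $\theta=p/(p+q)$ is rational,
adjusting $b$ so as to keep the mean equal to $T$. Repeat the
pattern formed by $pL$ periods $a$ followed by $qL$ periods $b$.
Its exponent satisfies
\[
\chi\leq\frac{\log\|W(a)^{pL}\|+\log\|W(b)^{qL}\|}{(p+q)L},
\]
and the right-hand side tends to
$\theta\ell(a)+(1-\theta)\ell(b)$ as $L\to\infty$. Together with
(\ref{ell1}) and (\ref{lines}), this proves the following.

\begin{theorem}
Suppose that the plant (\ref{plant}) is stable.
\begin{description}
\item (a) The infimum of $\chi$ over all sequences of mean period
    $T$ is $\check\ell(T)$. It is approached by repeated patterns
    with at most two different periods.
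\item (b) Some sequence of mean period $T$ gives a stable inverse
    if and only if $T>\Tap$.
\item (c) The threshold satisfies
\[
\frac{\log\xi_n}{\lambda_{\max}}\leq\Tap\leq
\min\Big\{\Tper,\ \frac{\log\xi_n}{\lambda_{\min}}\Big\}.
\]
\item (d) For $G(s)=1/(s+\lambda)^n$, with $\lambda>0$ and any
    $n\geq3$,
\[
\Tap=\frac{\log\xi_n}{\lambda}<\Tper .
\]
\end{description}
\end{theorem}

\subsection{A third-order example ($n=3$)}
For $G(s)=1/(s+1)^3$, Theorem 3 and the value found in \cite{AHS}
give
\[
\Tap=\log(2+\sqrt3)\approx1.3170,\qquad\Tper\approx1.8399 .
\]
The supremum of the mean sampling rates that allow a stable
inverse is thus almost $40\%$ above the periodic one.

An explicit pattern is easily checked. With
$s_i=1-e^{-T}\sum_{j<i}T^j/j!$, we have
\[
W(T)=e^{-T}\left[\begin{array}{cc}
\dfrac{s_1T^2}{2s_3}-1&\dfrac{s_1T}{s_3}\\[10pt]
\dfrac{s_2T^2}{2s_3}-T&\dfrac{s_2T}{s_3}-1
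\end{array}\right].
\]
The column vector $v=(4,1)$ satisfies, componentwise,
\[
W(1)v\leq4.91\,e^{-1}v,\qquad W(70)v\leq9600\,e^{-70}v .
\]
One hundred periods equal to $1$, followed by one equal to $70$,
therefore give
\[
P_1(\bT)\leq4.91^{100}\cdot9600\cdot e^{-170}<0.19 .
\]
The inverse is stable, although the mean period is only
$170/101\approx1.683$.

This gain has a cost. By (\ref{norm}), any run of periods below
$\Tper$ produces a transient amplification of at least
$\prod P_1(T_k)$. In the example it is about $1.8^{100}$. The
value $\Tap$ should be read as a limit that no sequence can pass,
rather than as a design recommendation.

\section{Plants with complex poles or finite zeros}
\subsection{A third-order model with a complex pair}
The assumption of real poles cannot be removed from Theorem 1.
Take $G(s)=1/(s(s^2+1))$. Solving $y'''+y'=u$ with
$y(0)=y(T)=0$, we find that the zero dynamics multiplies
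$(y',y'')$ by
\[
M(T)=\frac{-1}{T-\sin T}\left[\begin{array}{cc}
\sin T-T\cos T&2-2\cos T-T\sin T\\
T\sin T&\sin T-T\cos T\end{array}\right].
\]
In particular,
\[
M\Big(\frac\pi2\Big)=\frac{-1}{\pi-2}
\left[\begin{array}{cc}2&4-\pi\\ \pi&2\end{array}\right],\quad
M\Big(\frac{3\pi}2\Big)=\frac{1}{3\pi+2}
\left[\begin{array}{cc}2&-3\pi-4\\3\pi&2\end{array}\right].
\]
Both matrices have determinant $1$. Their spectral radii are about
$3.19$ and exactly $1$. Their product has trace $2$, and hence
spectral radius $1$. So the first inequality of (\ref{main}) fails
for this plant.

\subsection{Fast sampling of a general plant}
Now let $G$ be any real strictly proper rational function of
relative degree $d\geq3$, with the same sampler and hold. Here
$W_0$ denotes the matrix of the plant $1/s^d$.

We use the usual normal form. Its state consists of
$x_j=y^{(d-j)}$ $(j=1,\ldots,d)$ and a vector $\eta$, whose
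derivative is a linear function of $\eta$ and $y$. The quantity
$x_0=y^{(d)}$ is a linear function of the state plus a non-zero
multiple of $u$. Choosing the held input is therefore the same as
choosing $x_0$ at the beginning of the interval. Inside the
interval, $\dot x_0$ is a fixed linear function of
$(x_0,\ldots,x_d,\eta)$.

On an interval of length $T\leq1$, take $T$ as the unit of time,
and replace $x_j$ by $T^{-j}x_j$ and $\eta$ by $T^{-(d-1)}\eta$.
The system matrix then differs by $O(T)$ from that of
\[
\dot x_0=0,\qquad\dot x_j=x_{j-1}\quad(j=1,\ldots,d),\qquad\dot\eta=0 .
\]
All constants here depend only on the plant. The $(d,0)$ entry of
the transition matrix is $1/d!+O(T)$. For small $T$ we may
therefore eliminate $x_0$ as in (\ref{zd}). With
$w=(x_1,\ldots,x_{d-1})$, the zero dynamics takes $(w,\eta)$ to
$-(w^+,\eta^+)$, where
\[
(w^+,\eta^+)=(W_0(1)w,\,-\eta)+O\big(T(|w|+|\eta|)\big)
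\]
and $|\cdot|$ is the sum of the absolute values of the components.

Consider the cone
\[
\mathcal{K}=\{(w,\eta):\ w\geq0,\ |\eta|\leq x_{d-1}\}.
\]
It is unaffected by the rescaling, because $\eta$ and $x_{d-1}$
are scaled alike. On $\mathcal{K}$ the error above has norm at
most $C_1T|w|$, for some $C_1>0$.

Let $c\in(0,1]$ be a lower bound for the entries of $W_0(1)$, and
put $C=C_1/c$. Every component of $W_0(1)w$ is at least $c|w|$, so
\begin{equation}\label{cone}
w^+\geq(1-CT)\,W_0(1)\,w .
\end{equation}
The last diagonal entry of $W_0(1)$ is $d-1\geq1+c$. Hence, when
$CT\leq1/4$,
\[
x^+_{d-1}\geq x_{d-1}+(c-C_1T)|w|\geq x_{d-1}+C_1T|w|\geq|\eta^+| .
\]
Thus $(w^+,\eta^+)\in\mathcal{K}$. By (\ref{scale}), in the
original variables (\ref{cone}) becomes
$w^+\geq(1-CT)W_0(T)w$.

Start from $w=(1,\ldots,1)$ and $\eta=0$, iterate this inequality,
and apply (\ref{norm}) to the plant $1/s^d$. We obtain the
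following.

\begin{theorem}
For every plant of relative degree $d\geq3$ there are $C,\delta>0$,
with $C\delta\leq1/4$, having the following property. For every
sampling sequence with all $T_k\leq\delta$, there is a motion with
$y^{(j)}(t_0)=1$ for $1\leq j\leq d-1$ and $y_k=0$ for all $k$,
such that
\[
\max_{1\leq j\leq d-1}|y^{(j)}(t_m)|\ \geq\
\xi_d^{\,m}\prod_{k=1}^m(1-CT_k)\ \geq\ (3/2)^m\qquad(m\geq0).
\]
\end{theorem}

The instability found in \cite{AHS} therefore persists for all
sufficiently fast aperiodic sequences, whatever the ratios between
their periods. Periodic sampling of $1/s^d$ shows that $\xi_d$
cannot be replaced by a larger number.

\section{Conclusions}
For plants with real poles and no finite zeros, the zeros of the
periodic models bound the zero dynamics of every aperiodic model
from below. In a repeated pattern, mixing different periods always
adds growth, and for two periods the addition is largest when they
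are evenly interleaved. For stable plants of this class, aperiodic
sampling lowers the growth exponent at a given mean period exactly
where $\ell$ lies above its convex minorant. This determines the
threshold for a stable inverse, in closed form when the poles
coincide. For other plants of relative degree at least three, only
a fast-sampling form of the lower bound has been obtained. Systems
with dead time have not been considered.

\end{document}
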